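\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Steering an urn through its sample sizes]{Steering an urn with random multidrawing\\ and random addition through its sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two-color urn with random multidrawing and random addition of Crimaldi, Louis and Minelli. We ask how far its limit can be influenced by someone who only decides, from the past, how many balls are drawn. Suppose that at most $c(s)$ balls may be drawn from an urn containing $s$ balls. We find the necessary and sufficient condition on $c$ under which the limit can be pinned at a prescribed value with positive probability. For equal reinforcement averages and $c(s)\sim(\ln s)^\beta$, the condition is $\beta>2$. Above this threshold the limit proportion can even be made almost surely rational. A second integral test decides whether the usual growth rates survive every choice of the sample sizes and, for identically distributed factors, whether every limit law can be produced. Finally, samples of one or two balls suffice to make the limit law singular continuous, under all the usual assumptions of the central limit theory.
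\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Multiple drawing urn; Randomly reinforced urn; Adaptive sample size; Controlled martingale; Integral test; Singular distribution; Response-adaptive design.

\section{Introduction}

In a randomly reinforced urn with multiple drawing, a sample of $N_n$ balls is taken at time $n$ from an urn with colors $A$ and $B$. Each sampled ball is put back with $A_n$ or $B_n$ new balls of its own color, where the \emph{reinforcement factors} $A_n$ and $B_n$ are random. A color with a larger reinforcement average takes over. If the averages agree, the proportion of color $A$ settles at a random value $Z$.

Outside a few special cases the law of $Z$ is not explicit, and its main known property is that it has no atoms. This is the precise sense in which chance decides the equilibrium. For single draws, results of this kind are due to Pemantle \cite{pem}, for deterministic time-dependent factors and atoms in $(0,1)$, and to Aletti, May and Secchi \cite{ams}, for random factors. For multiple draws, Chen and Wei \cite{cw} proved absolute continuity when sample size and factors are constant, and Crimaldi \cite{cri} treated the case $A_n=B_n$.

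Crimaldi, Louis and Minelli \cite{clm1} introduced the general model, in which the factors may differ and $N_n$ may depend on the past in any way. They showed that $Z$ has no atoms. In \cite{clm2} they found the exact growth rate of the weaker color and built a test for the averages, extending work of May and Flournoy \cite{mf}. Multicolor versions and applications to bandits appear in \cite{yhlb,yyj}. The central limit theorems of \cite{clm1,clm2} assume bounded sample sizes which stabilize, in the sense that
\begin{equation}\label{stab}
E[N_{n+1}\mid\F_n]\quad\text{and}\quad E[N_{n+1}^2\mid\F_n]\quad\text{converge almost surely,}
\end{equation}
where $\F_n$ is the past. However, as noted in \cite{clm2}, the sample sizes may be in the hands of an experimenter. In the applications proposed there, they describe how many voters are active in a campaign, or how many units enter a design at each stage. Whoever sets these numbers has no reason to respect \eqref{stab}. Can such a person fix the outcome, without touching the colors drawn or the reinforcements?

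We answer this question for every nondecreasing bound $N_{n+1}\le c(S_n)$, where $S_n$ is the number of balls. For equal averages and factors that are not identical, the results are the following.
\begin{itemize}
\item An explicit integral test on $c$ decides whether $Z$ can be given an atom in $(0,1)$ (Theorem \ref{th-atoms}). With samples of at most $(\ln S_n)^2$ balls this is impossible. With $(\ln S_n)^{2+\eps}$ balls, the law of $Z$ can be made equivalent to any probability measure on $(0,1)$ with full support.
\item If $A_n$ and $B_n$ have the same law, every distribution on $(0,1)$, including every point mass, can be obtained exactly if and only if $\int_1^\infty c(s)s^{-2}ds=\infty$ (Theorem \ref{th-control}).
\item With $N_n\in\{1,2\}$, and with \eqref{stab} in force, the law of $Z$ can be singular continuous (Theorem \ref{th-sing}). So the absence of atoms in \cite{clm1} cannot be improved to absolute continuity.
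\end{itemize}
Unequal averages are treated at the same time, with the random constant in the growth rate of \cite{clm2} in place of $Z$.

The threshold has a simple explanation. While the urn grows from $s$ to $2s$ balls, single draws move the proportion by about $s^{-1/2}$. Samples of size $c$ move it by about $(c/s)^{1/2}$, because all the balls in a sample share the same factors. Large samples can therefore undo the displacement caused by single draws, except with a gambler's ruin probability of order $c^{-1/2}$. These probabilities are summable over the doublings when $\int^\infty ds/(s\sqrt{c(s)})<\infty$. The main task is to show that no rule does better. We do this by proving that an atom forces a definite amount of mass to lie around it at every scale.

The closest earlier work concerns martingales whose conditional variances are controlled between two \emph{fixed} positive constants. De la Rue \cite{rue} and Gurel-Gurevich, Peres and Zeitouni \cite{gpz} proved that their concentration functions decay polynomially. The exponent can be arbitrarily small \cite{gpz}, and Armstrong and Zeitouni \cite{az} identified it through a nonlinear eigenvalue problem. The idea of moving slowly near a target and fast away from it comes from this literature; see also McNamara \cite{mcn}. Atoms cannot occur in that setting. Here the ratio of the variances is unbounded, and we determine exactly how it must grow for atoms to appear. Our singular example is an urn counterpart of the singular diffusions of Fabes and Kenig \cite{fk}.

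Section \ref{model} describes the model. Section \ref{main} contains the integral tests and their proofs, and Section \ref{singular} the singular example. The estimates behind these results are proved in Appendix \ref{tech}, and the classical facts that we use are listed in Appendix \ref{aux}.

\section{Model specification}\label{model}

Let $H_n$ and $K_n$ be the numbers of balls of colors $A$ and $B$ at time $n$, with $H_0,K_0\ge1$ fixed, and let $S_n=H_n+K_n$. If $X_n$ of the $N_n$ balls drawn at time $n$ have color $A$, then
\[
H_n=H_{n-1}+A_nX_n,\qquad K_n=K_{n-1}+B_n(N_n-X_n).
\]
The $\sigma$-field $\F_n$ contains the history of the first $n$ steps. The $\sigma$-field $\G_n$, with $\F_n\subset\G_n\subset\F_{n+1}$, also contains any randomization used to choose $N_{n+1}$. Following \cite{clm1,clm2}, we assume:
\begin{itemize}
\item[(A1)] $N_{n+1}$ is $\G_n$-measurable, with values in $\{1,\dots,S_n\}$;
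\item[(A2)] given $\G_n$, the sample is drawn uniformly and without replacement;
\item[(A3)] $[A_{n+1},B_{n+1}]$ is independent of $\G_n\vee\sigma(X_{n+1})$ and takes values in $\{1,\dots,C\}^2$, for a constant $C$.
\end{itemize}
The factors may be correlated and their law may depend on $n$. Throughout, we suppose that for some $\rho\in(0,1]$
\begin{equation}\label{standing}
E[B_n]=\rho E[A_n]\quad\text{for all }n,\qquad d^2:=\inf_nE[(B_n-\rho A_n)^2]>0 .
\end{equation}
For identically distributed pairs, once the colors are suitably labeled, this only excludes proportional factors. As in \cite{clm2}, we work with a logarithmic ratio,
\[
L_n=\ln(K_n/H_n^\rho),
\]
and we write $L=L_\infty$ for its limit when it exists in $\R$. If $\rho=1$, then $Z=1/(1+e^L)$. If $\rho<1$, then $K_n\sim e^LS_n^\rho$.

A \emph{cap} is a nondecreasing function $c$ on $[1,\infty)$ with $1\le c(s)\le s$. A \emph{rule under $c$} is any choice of the sample sizes that satisfies (A1) and $N_{n+1}\le c(S_n)$. We set
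\begin{equation}\label{defJ}
\begin{gathered}
V(s)=\int_s^\infty\frac{c(t)}{t^2}\,dt,\qquad W(s)=s^{-\rho}+V(s),\\
J(\eps)=\int_1^\infty\frac{ds}{s^{1+\rho/2}\sqrt{W(s)+\eps^2}},\qquad
J=J(0)=\int_1^\infty\frac{ds}{s\sqrt{1+s^\rho V(s)}},
\end{gathered}
\end{equation}
with $J=0$ if $V(1)=\infty$. Up to constants, $s^{-\rho}$ and $W(s)$ are the smallest and the largest variance that $(L_n)$ can still accumulate once the urn holds $s$ balls.

Stopping times refer to $(\G_n)$, and $E_\tau$, $P_\tau$, $\Var_\tau$ denote conditioning on $\G_\tau$. We write $f\lesssim g$, or $f=O(g)$, if $|f|\le\kappa g$ for a constant $\kappa$ depending only on $C,\rho,d$ and on the level $M$, when one has been fixed. In particular, $\kappa$ depends neither on the cap nor on the rule. We write $f\asymp g$ if $f\lesssim g\lesssim f$. Finally, let
\[
\Delta_n=L_{n+1}-L_n,\qquad u_n=\frac{N_{n+1}}{S_n},\qquad \eta_n=u_n+\frac1{H_n}+\frac1{K_n},\qquad v_n=u_n\eta_n .
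\]
We always have $|\Delta_n|\le D:=\ln(1+C)$. Since $N_{n+1}\le S_{n+1}-S_n\le CN_{n+1}\le CS_n$, we have $\sum_nu_n=\infty$ and, for a rule under $c$ and $p=2,3$,
\begin{equation}\label{clock}
\begin{gathered}
u_n^p\lesssim\int_{S_n}^{S_{n+1}}\frac{c(s)^{p-1}}{s^p}\,ds,\qquad
\int_{S_n}^{S_{n+1}}\frac{c(s)}{s^2}\,ds\lesssim u_n\frac{c(S_{n+1})}{S_{n+1}},\\
S_n^{-\rho}-S_{n+1}^{-\rho}\asymp u_nS_n^{-\rho}.
\end{gathered}
\end{equation}
Moreover $c(s)/s\le V(s)$, and
\begin{equation}\label{sizes}
H_n\asymp S_n\quad\text{and}\quad K_n\asymp S_n^\rho\qquad\text{on }\{|L_n|\le M\}.
\end{equation}

\section{Main results}\label{main}

We first determine when the limit exists for all rules. Under \eqref{standing}, this gives the growth rate of \cite[Lemma A.2]{clm2}, and the consistency of the estimators of the averages defined there, without bounded or stabilizing sample sizes.

\begin{theorem}\label{th-rate} (Growth rate under all rules)
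\begin{itemize}
\item[(a)] If $V(1)<\infty$, then for every rule under $c$ the sequence $L_n$ converges almost surely to a finite limit $L$. If moreover $E[A_n]\to m_A$, then almost surely
\[
\frac{\sum_{j\le n}A_jX_j}{\sum_{j\le n}X_j}\longrightarrow m_A,\qquad
\frac{\sum_{j\le n}B_j(N_j-X_j)}{\sum_{j\le n}(N_j-X_j)}\longrightarrow\rho m_A .
\]
\item[(b)] If $V(1)=\infty$, then for some rule under $c$ the sequence $L_n$ is almost surely unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{clock} and Lemma \ref{l-step}(v), $E[\sum_nv_n]<\infty$. By Lemma \ref{l-step}(i) and (ii), $L_n$ is then the sum of an $L^2$-bounded martingale and of the partial sums of an absolutely convergent series. The martingale $\sum_{j\le n}(A_j-E[A_j])X_j/H_{j-1}$ is also bounded in $L^2$, by \eqref{moments}. Kronecker's lemma gives $\sum_{j\le n}(A_j-E[A_j])X_j=o(H_n)$. Since $H_n\to\infty$ and $H_n\le H_0+C\sum_{j\le n}X_j$, the first limit follows. The second is proved in the same way.

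(b) Use the rule of Lemma \ref{l-caps}(b), for which $\sum_nv_n=\infty$ and $\eta_n\to0$ almost surely. Take $\theta$ and $\eta_*$ from Lemma \ref{l-step}(iv). Given $n_0$ and $M$, let $\sigma$ be the first $n\ge n_0$ with $|L_n|>M$ or $\eta_n>\eta_*$. Summing the expected increments of $e^{\theta L_n}$ gives
\[
e^{-\theta M}E\Big[\sum_{n_0\le n<\sigma}v_n\Big]\le e^{\theta(M+D)} .
\]
Hence $\sigma<\infty$ almost surely, for all $n_0$ and $M$. This proves the claim.
\end{proof}

The next proofs use a sequence of scales. Suppose $V(1)<\infty$. Given $s_0\ge S_0$, define $w_i,s_i,r_i,p_i$ and $\tau_i$, for $i\ge0$, by
\begin{equation}\label{scales}
\begin{gathered}
w_i=2^{-i}\sqrt{W(s_0)},\qquad W(s_i)=w_i^2,\qquad r_i=s_i^{-\rho/2},\qquad p_i=\frac{r_i}{w_i}\le1,\\
\tau_i=\min\{n:S_n\ge s_i\}.
\end{gathered}
\end{equation}
The function $sW(s)=s^{1-\rho}+\int_1^\infty c(st)t^{-2}dt$ is nondecreasing. Therefore $s_{i+1}\ge4s_i$, and
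\begin{equation}\label{pJ}
p_i\asymp\int_{s_i}^{s_{i+1}}\frac{ds}{s^{1+\rho/2}\sqrt{W(s)}}.
\end{equation}
Thus $J<\infty$ if and only if $\sum_ip_i<\infty$. In that case $\sum_ip_i\to0$ as $s_0\to\infty$, and in particular $s^\rho W(s)\to\infty$.

The \emph{two-speed rule with target $\ell\in\R$} is
\begin{equation}\label{twospeed}
N_{n+1}=\begin{cases}1&\text{if }|L_n-\ell|\le2h(S_n),\\ \lfloor c(S_n)\rfloor&\text{otherwise,}\end{cases}
\qquad h(s)=s^{-\rho/2}+W(s)^{2/3}.
\end{equation}
To start an \emph{attempt at $\ell$} at time $n$ means to set $s_0=S_n$ and to follow \eqref{twospeed}. The attempt is abandoned at the first $\tau_i$, $i\ge1$, such that $|L_{\tau_i}-\ell|>w_i$. If there is no such time, the attempt \emph{succeeds}, and then $L_n\to\ell$ almost surely by Theorem \ref{th-rate}.

We can now prove the main result.

\begin{theorem}\label{th-atoms} (Integral test for atoms)\\
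For every cap $c$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $J<\infty$;
\item[(ii)] for some $\ell\in\R$, there is a rule under $c$ with $P(L_n\to\ell)>0$;
\item[(iii)] for every $\ell\in\R$, there is a rule under $c$ with $P(L_n\to\ell)>0$;
\item[(iv)] for every probability measure $\mu$ on $\R$ with full support, there is a rule under $c$ for which $L$ exists almost surely and its law has the same null sets as $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Choosing $\mu$ with an atom at $\ell$ shows that (iv) implies (iii), and (iii) clearly implies (ii).

\emph{(ii) implies (i).} We may assume $V(1)<\infty$, since otherwise $J=0$. Fix $\ell$ and a rule, and set $x=L-\ell$. Lemma \ref{l-spread} provides $s_0$ and an integer $k\ge2$, independent of the rule, such that
\[
r_iP(|x|\le w_i)\lesssim\phi_i+w_i^{3/2},\qquad\text{where }\phi_i=E\big[|x|;\,|x|\le2^kw_i\big].
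\]
Let $T_i=\sum_{j\ge i}(\phi_j/w_j+w_j^{1/2})$. The geometric sum $\sum_{j\ge i}(y/w_j)\mathbf 1_{\{y\le2^kw_j\}}$ lies between $2^{k-1}$ and $2^{k+1}$ if $0<y\le2^kw_i$, and it vanishes for all other $y\ge0$. Hence
\begin{equation}\label{T1}
T_0\lesssim1,\qquad T_{i+k}\asymp P(0<|x|\le w_i)+w_i^{1/2}.
\end{equation}
Since $p_i\le1$, the lemma gives
\begin{equation}\label{T2}
p_i\big(P(|x|\le w_i)+w_i^{1/2}\big)\lesssim T_i-T_{i+1}.
\end{equation}
Summing over $i$, we get $P(x=0)\sum_ip_i\lesssim1$. So an atom forces $J<\infty$.

\emph{(i) implies (iv).} If $V(1)=\infty$, Lemma \ref{l-caps}(a), with $s_0=1$, provides a smaller cap for which both $V(1)$ and $J$ are finite. So we may again assume $V(1)<\infty$.

At time $0$, draw independently a point $\ell_0$ with law $\mu$ and a geometric integer $n_0\ge1$. Use single draws up to time $n_0$, and then start an attempt at $\ell_0$. Whenever an attempt is abandoned, say at time $n$, draw a new target from $\mu$ conditioned on the interval $(L_n-W(S_n),L_n+W(S_n))$, and start an attempt at it.

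Fix $M$. Any attempt after the first starts within $w_0^2$ of its target. If it starts late enough and its target lies in $[-M,M]$, then by Lemma \ref{l-steer}(a) it succeeds with conditional probability at least $1/4$. So almost surely only finitely many attempts have a target in $[-M,M]$. The targets are almost surely bounded, because $(L_n)$ is. Hence some attempt succeeds, and $L$ is one of the targets. Each target avoids any given $\mu$-null set almost surely, so $L$ does too.

Conversely, Lemma \ref{l-steer} shows that, given $\ell_0=\ell$, the first attempt succeeds with a probability $q(\ell)>0$. Therefore $P(L\in I)\ge\int_Iq\,d\mu>0$ for every Borel set $I$ with $\mu(I)>0$.
\end{proof}

\begin{corollary}\label{cor} (The threshold)\\
Let $c(s)\sim s^{1-\rho}(\ln s)^\beta$, with $\beta\ge0$. If $\beta\le2$, then $L$ has no atoms, whatever the rule. If $\beta>2$, then for every countable dense set $I\subset\R$ some rule gives $L\in I$ almost surely. In particular, if $\rho=1$ and $\beta>2$, the limit proportion $Z$ can be made almost surely rational.
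\end{corollary}

\begin{proof}
We have $s^\rho V(s)\sim(\ln s)^\beta/\rho$, so $J<\infty$ exactly when $\beta>2$. Apply Theorem \ref{th-atoms}, with $\mu$ carried by $I$ and charging each of its points.
\end{proof}

When the integral $J$ diverges, its rate of divergence tells how close to an atom one can get.

\begin{theorem}\label{th-conc} (Maximal concentration)\\
Let $V(1)<\infty$ and $\ell\in\R$. There is a constant $\kappa$, depending on $\ell$, the cap and the model, such that every rule under $c$ satisfies
\[
P(|L-\ell|\le\eps)\le\kappa\,e^{-J(\eps)/\kappa}\qquad\text{for all }\eps\in(0,1].
\]
If $s^\rho V(s)\to\infty$, then $\kappa$ can be chosen so that some rule under $c$ also satisfies
\[
P(|L-\ell|\le\eps)\ge\kappa^{-1}e^{-\kappa J(\eps)}\qquad\text{for all }\eps\in(0,1].
\]
\end{theorem}

\begin{proof}
The upper bound is trivial if $J<\infty$, so assume $J=\infty$. Then $P(L=\ell)=0$. By \eqref{T1}, \eqref{T2} and the monotonicity of $(T_i)$, there is $\gamma\in(0,1)$ such that $(1+\gamma p_i)T_{i+k}\le T_i$. Multiplying over $i\le j$, we find
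\[
(T_{j+k}/T_0)^k\le\prod_{i\le j}(1+\gamma p_i)^{-1},
\quad\text{so that}\quad
P(|L-\ell|\le w_j)\lesssim\exp\Big(-\frac{\gamma}{2k}\sum_{i\le j}p_i\Big).
\]
For $w_{j+1}<\eps\le w_j$, split the integral $J(\eps)$ at $s_0$ and at $s_{j+1}$. By \eqref{pJ}, $J(\eps)\le\ln s_0+O(\sum_{i\le j}p_i)+2/\rho$. For $\eps>w_0$, $J(\eps)$ is bounded. This proves the upper bound.

For the lower bound, Lemma \ref{l-steer}(b) gives a time $n$ and a composition satisfying \eqref{start} which single draws reach at time $n$ with positive probability. Use single draws up to time $n$ and \eqref{twospeed} afterwards, and build the scales from that composition. By Lemmas \ref{l-steer}(a) and \ref{l-local}(a), there is $\kappa'$ such that
\[
P(|L-\ell|\le\kappa'w_j)\ge\frac1{\kappa'}\exp\Big(-\kappa'\sum_{i<j}p_i\Big)\qquad\text{for all }j.
\]
Take the least $j$ with $\kappa'w_j\le\eps$. For $i<j$ we have $\eps<\kappa'w_i$, so by \eqref{pJ} the sum is at most a constant times $J(\eps)$.
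\end{proof}

\begin{remark}
For the caps of Corollary \ref{cor}, $J(\eps)$ is of order $(\ln(1/\eps))^{1-\beta/2}$ if $\beta<2$, and of order $\ln\ln(1/\eps)$ if $\beta=2$.

The loss $p_i$ at each scale is the square root of the ratio $\lambda$ between the smallest and the largest available variance. For a fixed small ratio, formula (1.11) of \cite{az} states a decay exponent $\lambda^{1/4+o(1)}$. In dimension one, we could not reconcile the lower bound in that formula with the gambler's ruin estimate of the Introduction. No result of \cite{az} is used here.
\end{remark}

The last result of this section says when the outcome can be fixed with certainty.

\begin{theorem}\label{th-control} (Complete control)
\begin{itemize}
\item[(a)] If $V(1)<\infty$, no rule under $c$ makes $L$ almost surely constant.
\item[(b)] Let $V(1)=\infty$ and $E[B_n^2]=\rho E[A_n^2]$ for all $n$, as happens when $A_n$ and $B_n$ have the same law. Then every probability measure on $\R$ is the law of $L$ for some rule under $c$.
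\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose $L=\ell$ almost surely, and let $M=|\ell|+1+D$. By Lemma \ref{l-local}(a) and \eqref{sizes}, there is a deterministic $n_0$ such that, for $n\ge n_0$,
\[
|L_n-\ell|=E_n|L-L_n|<1\quad\text{and}\quad\eta_n\le\eta_*\qquad\text{on }\{|L_n|\le M\}.
\]
Since $|\Delta_n|\le D$, for $n\ge n_0$ the inequality $|L_{n+1}-\ell|<1$ implies $|L_n-\ell|<1$. As $L_n\to\ell$, it follows that $|L_n-\ell|<1$ for all $n\ge n_0$. By Lemma \ref{l-step}(iv), both sequences $e^{\pm\theta(L_n-\ell)}$, $n\ge n_0$, are bounded strict submartingales with limit $1$. So both are smaller than $1$ at time $n_0$, which is impossible.

(b) It is enough to produce the constant limit $\ell$, since $\ell$ can be drawn at random at time $0$. Take $\delta$ from Lemma \ref{l-steer}, with $M=\lceil|\ell|\rceil$.

Suppose that at some time $S_n=s_0$ and $|L_n-\ell|\le\delta^2/2$. Let $\tilde c$ be the cap of Lemma \ref{l-caps}(a), for this $s_0$ and $\chi=\delta^2/4$. If $s_0$ is large, the scales of $\tilde c$ satisfy
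\[
\frac\delta2\le w_0\le\delta,\qquad\sum_ip_i\lesssim\frac1\delta\int_{s_0}^\infty\frac{(2+\ln s)^{3/2}}{s^{1+\rho/2}}\,ds .
\]
By Lemma \ref{l-steer}(a), there is thus $s_*$ such that, if $s_0\ge s_*$, an attempt at $\ell$ with the cap $\tilde c$ succeeds with conditional probability at least $1/4$.

From any composition, the rule of Lemma \ref{l-caps}(b) almost surely leads to such a time. Indeed, under that rule Lemma \ref{l-step}(i), (ii) and (v) show that $\sum_n|E_n\Delta_n|$ and $\sum_n|\Delta_n|^3$ have finite expectation. By Lemma \ref{l-step}(iv), $\sum_n\Var_n\Delta_n=\infty$. By Lemma \ref{l-bounded}, $L_n$ oscillates between $-\infty$ and $+\infty$, and its steps tend to zero. So it enters $[\ell-\delta^2/2,\ell+\delta^2/2]$ infinitely often.

Now alternate: follow this rule until such a time, start an attempt, and return to the rule if the attempt is abandoned. Almost surely one of the attempts succeeds.
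\end{proof}

\section{A singular limit}\label{singular}

For a bounded cap $J=\infty$, so there are no atoms. The law of the limit can nevertheless be carried by a Lebesgue null set.

\begin{theorem}\label{th-sing} (Singular continuous limit)\\
Let the pairs $[A_n,B_n]$ be identically distributed, with $E[A_1]=E[B_1]=m$ and $P(A_1\ne B_1)>0$. There is a rule with $N_n\in\{1,2\}$ and $P(N_{n+1}=2\mid\F_n)\to0$ for which the law of $Z$ is singular continuous. For this rule \eqref{stab} holds, with both limits equal to $1$.
\end{theorem}

\begin{proof}
For $k\ge1$ set
\[
\lambda_k=k!,\quad\nu_k=\min\{n:S_n\ge\lambda_k^2\},\quad a_k=\cos(\lambda_kL_{\nu_k}),\quad b_k=\cos(\lambda_kL_{\nu_{k+1}}).
\]
For $\nu_k\le n<\nu_{k+1}$, take $N_{n+1}=2$ with conditional probability $\pi_k=k^{-1/8}\mathbf 1_{\{a_k<0\}}$, and $N_{n+1}=1$ otherwise. With $z=1/(1+e^y)$, define
\[
\Gamma(y,\pi)=\frac1m\left\{z(1-z)E\Big[\Big(\frac{A_1}z+\frac{B_1}{1-z}\Big)^2\Big]+d^2\,\frac{1+3\pi}{1+\pi}\right\}\ge\frac{d^2}m .
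\]
The sequence $(L_n)$ is almost surely bounded. In this proof only, the constants in $O(\cdot)$ may be random. Lemma \ref{l-char}, with $t=\lambda_{k+1}$, $t=2\lambda_{k+1}$ and $t=\lambda_k$, gives
\[
\begin{gathered}
E[a_{k+1}\mid\F_{\nu_k}]=O(k^{-2}),\qquad E[a_{k+1}^2\mid\F_{\nu_k}]=\tfrac12+O(k^{-2}),\\
E[b_k\mid\F_{\nu_k}]=a_ke^{-\Gamma(L_{\nu_k},\pi_k)/2}+O(k^{-2}).
\end{gathered}
\]
The negative part of $a_k$ satisfies $a_k^-\ge(a_k^2-a_k)/2$. By Lemma \ref{l-bounded}, almost surely
\begin{equation}\label{asum}
\sum_{k\le j}a_k=O(j^{2/3}),\qquad\sum_{k\le j}a_k^-\ge\frac j4+O(j^{2/3}).
\end{equation}
By Lemma \ref{l-local}(a), $E[\lambda_k|L-L_{\nu_{k+1}}|;\,|L_{\nu_{k+1}}|\le M]\lesssim1/k$ for each $M$ and all large $k$. So $\sum_kk^{-1/2}\lambda_k|L-L_{\nu_{k+1}}|<\infty$ almost surely. This allows us to replace $L_{\nu_{k+1}}$ by $L$ in $b_k$, and $L_{\nu_k}$ by $L$ in $\Gamma$, with a total error $O(j^{1/2})$ over $k\le j$. Using Lemma \ref{l-bounded} once more, we obtain
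\begin{align*}
\sum_{k\le j}\cos(\lambda_kL)&=\sum_{k\le j}a_ke^{-\Gamma(L,\pi_k)/2}+O(j^{2/3})\\
&=e^{-\Gamma(L,0)/2}\sum_{k\le j}\Big\{a_k+a_k^-\Big(1-e^{-\frac{d^2\pi_k}{m(1+\pi_k)}}\Big)\Big\}+O(j^{2/3}).
\end{align*}
In the last sum, $\pi_k\ge j^{-1/8}$ whenever $a_k^->0$. By \eqref{asum}, $L$ almost surely belongs to
\[
\Big\{y\in\R:\ \liminf_j\,j^{-7/8}\sum_{k\le j}\cos(\lambda_ky)>0\Big\}.
\]
By orthogonality, the mean square of $\sum_{k\le j}\cos(\lambda_ky)$ over a period is $j/2$. Fatou's lemma then shows that this set is Lebesgue null. So the laws of $L$ and of $Z=1/(1+e^L)$ are singular. They have no atoms by Theorem \ref{th-atoms}.
\end{proof}

\appendix

\section{Technical results}\label{tech}

In the first lemma, $H,K,S,u,\eta,v,\Delta$ carry the index $n$, and $N,X,A,B$ carry the index $n+1$.

\begin{lemma}\label{l-step}
For every rule:
\begin{itemize}
\item[(i)] $E_n|\Delta|^p\lesssim u\eta^{p-1}$ for $p=2,3,4$.
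\item[(ii)] $E_n\Delta=\frac12(\rho E[A^2]-E[B^2])u^2+O(u^3+u/H+u/K)$. In particular $|E_n\Delta|\lesssim v$.
\item[(iii)] The conditional variance is
\[
\Var_n\Delta=u^2E[(B-\rho A)^2]+u\,\frac{HK}S\,\frac{S-N}{S-1}\,E_n\Big[\Big(\frac BK+\frac{\rho A}H\Big)^2\Big]+O(v\eta).
\]
\item[(iv)] There are constants $\eta_*,\theta>0$ such that $\Var_n\Delta\gtrsim v$ and $E_ne^{\pm\theta\Delta}\ge1+v$ on $\{\eta\le\eta_*\}$.
\item[(v)] For every stopping time $\tau$, $E_\tau\sum_{n\ge\tau}u_n/K_n\le(1+C)/K_\tau$ on $\{\tau<\infty\}$, and likewise for $H$. Moreover $H_n,K_n\to\infty$ almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X'=N-X$, $\alpha=AX/H$ and $\alpha'=BX'/K$, so that $\Delta=\ln(1+\alpha')-\rho\ln(1+\alpha)$. Given $\G_n$, the hypergeometric variable $X'$ has mean $uK$ and variance $u\frac{HK}S\frac{S-N}{S-1}\le uK$, and its $j$th factorial moment is at most $(uK)^j$. The same holds for $X$, with $H$ and $K$ exchanged. Therefore
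\begin{equation}\label{moments}
E_n\big[(X/H)^p+(X'/K)^p\big]\lesssim u\eta^{p-1},\qquad p=2,3,4,
\end{equation}
which gives (i). By \eqref{standing}, $E_n[\alpha'-\rho\alpha]=0$. So (ii) follows from $|\ln(1+y)-y+y^2/2|\le y^3/3$ for $y\ge0$. Similarly, $\Var_n\Delta=E_n[(\alpha'-\rho\alpha)^2]+O(u\eta^2)$, and (iii) follows from (A3) and the identity
\[
\alpha'-\rho\alpha=u(B-\rho A)+(X'-uK)\Big(\frac BK+\frac{\rho A}H\Big).
\]

If $u\le1/2$, the two main terms in (iii) add up to at least $d^2u^2+\frac12\rho^2u(1/H+1/K)$. So $\Var_n\Delta\gtrsim v$ for small $\eta$. For such $\eta$, the inequality $e^y\ge1+y+y^2/2+y^3/6$ gives
\[
E_ne^{\pm\theta\Delta}\ge1+v(\theta^2/\kappa-\kappa\theta-\kappa\theta^3\eta)
\]
for a constant $\kappa$. To get (iv), choose first $\theta$ large and then $\eta_*$ small.

Finally, $1/K_n-1/K_{n+1}\ge X'/((1+C)K_n^2)$, and the right side has conditional mean $u_n/((1+C)K_n)$. Summing gives the bound in (v). Since $\sum_nu_n=\infty$, the sequence $K_n$ cannot stay bounded. The same argument applies to $H_n$.
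\end{proof}

\begin{lemma}\label{l-local}
Fix $M$. There is $w_*\in(0,1)$, independent of the cap and of the rule, with the following property. Let $V(1)<\infty$, let $0<w\le w_*$ and let $\tau$ be a stopping time. For every rule under $c$, on the event $\{\tau<\infty,\ |L_\tau|\le M,\ W(S_\tau)\le w^2\}$:
\begin{itemize}
\item[(a)] $E_\tau\sup_{n\ge\tau}|L_n-L_\tau|\lesssim w$.
\item[(b)] $E_\tau\sum_{n\ge\tau}|E_n\Delta_n|\lesssim w^2$ and $E_\tau\sum_{n\ge\tau}\Delta_n^4\lesssim w^6$. In particular $E_\tau\sup_{n\ge\tau}|\Delta_n|\lesssim w^{3/2}$.
\item[(c)] For every stopping time $\sigma\in[\tau,\infty]$, every $\ell\in\R$ and every $\lambda>0$,
\[
\lambda\,P_\tau\Big(\sum_{\tau\le n<\sigma}v_n\ge\lambda^2\Big)\lesssim E_\tau|L_\sigma-\ell|+w^{3/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The sequences $H_n$ and $K_n$ are nondecreasing, and $u_n\le V(S_n)$. So \eqref{sizes}, applied at time $\tau$, gives $\eta_n\lesssim w^2$ for all $n\ge\tau$. By \eqref{clock} and Lemma \ref{l-step}(v), $E_\tau\sum_{n\ge\tau}v_n\lesssim w^2$. Now (a) and (b) follow from Lemma \ref{l-step}(i), (ii) and Doob's inequality.

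For (c) we may assume $\lambda\ge w^{3/2}$. Since $v_n\le\eta_n^2$, we can choose $w_*$ so that $\eta_n\le\eta_*$ and $v_n\le w^3\le\lambda^2$ for $n\ge\tau$. Let $\xi_n=\Delta_n-E_n\Delta_n$. By (b), $|L_\tau-\ell|\le E_\tau|L_\sigma-\ell|+O(w^2)$. Hence
\begin{equation}\label{L1}
E_\tau\Big|\sum_{\tau\le n<\sigma}\xi_n\Big|\le2E_\tau|L_\sigma-\ell|+O(w^2).
\end{equation}
Let $\sigma'$ be the minimum of $\sigma$ and the first $n$ with $\sum_{\tau\le j<n}v_j\ge\lambda^2$. Then $\sum_{\tau\le n<\sigma'}v_n\le2\lambda^2$. Since $E_n\xi_n^4\lesssim w^4v_n$,
\[
E_\tau\Big[\Big(\sum_{\tau\le n<\sigma'}(\xi_n^2-E_n\xi_n^2)\Big)^2\Big]\lesssim w^4\lambda^2 .
\]
On the event in (c), Lemma \ref{l-step}(iv) gives $\sum_{\tau\le n<\sigma'}E_n\xi_n^2\ge2\gamma^2\lambda^2$, for a constant $\gamma>0$. By Chebyshev's inequality, the probability in (c) is at most
\[
P_\tau\Big(\sum_{\tau\le n<\sigma}\xi_n^2>\gamma^2\lambda^2\Big)+O(w^4/\lambda^2).
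\]
We conclude by Lemma \ref{l-burk}, \eqref{L1} and $w^4/\lambda\le w^{5/2}$.
\end{proof}

The next lemma shows that mass cannot gather near a point without leaving mass at each scale around it.

\begin{lemma}\label{l-spread}
Let $V(1)<\infty$, $\ell\in\R$ and $M=|\ell|+1+D$. There are $s_0\ge S_0$ and an integer $k\ge2$, with $k\lesssim1$, such that for every rule under $c$ and every $i\ge0$
\[
r_i\,P(|L-\ell|\le w_i)\lesssim E\big[|L-\ell|;\,|L-\ell|\le2^kw_i\big]+w_i^{3/2}.
\]
\end{lemma}

\begin{proof}
Choose $\Lambda=2^{k-2}\ge1$ so that Lemma \ref{l-local}(a) implies $P_\tau(|L-L_\tau|>\Lambda w)\le1/2$. Choose $s_0$ so that $w_0\le w_*$ and $3\Lambda w_0\le1$. Fix $i$, write $w=w_i$ and $x_n=L_n-\ell$, and let $\phi$ be the expectation in the statement. Consider the events
\begin{align*}
G&=\{2\Lambda w\le|x_n|\le3\Lambda w\text{ for some }n\ge\tau_i\},\\
G'&=\{|L_n|\le M\text{ and }|\Delta_n|>w\text{ for some }n\ge\tau_i\}.
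\end{align*}
Conditioning at the first time that realizes $G$, we get
\[
P(G)\le2P(\Lambda w\le|x_\infty|\le4\Lambda w)\le2\phi/w .
\]
Lemma \ref{l-local}(b), applied at the first $n\ge\tau_i$ with $|L_n|\le M$, gives $P(G')\lesssim w^{1/2}$. Thus
\begin{equation}\label{GG}
wP(G\cup G')\lesssim\phi+w^{3/2}.
\end{equation}

A step between the regions $\{|x|<2\Lambda w\}$ and $\{|x|>3\Lambda w\}$, in either direction, is larger than $w$. It also starts from $|L_n|\le M$, because $|\Delta_n|\le D$. So outside $G\cup G'$ the sequence $(x_n)_{n\ge\tau_i}$ stays in one of these two regions forever. Let
\[
F=\{|x_{\tau_i}|<2\Lambda w\},\qquad\sigma=\inf\{n\ge\tau_i:|x_n|\ge2\Lambda w\}.
\]
Then $\{\sigma=\infty\}\subset F$, and
\begin{equation}\label{incl}
\{|x_\infty|\le w\}\subset G\cup G'\cup\{\sigma=\infty\},\qquad F\cap\{\sigma<\infty\}\subset G\cup G'.
\end{equation}
On $\{\sigma=\infty\}$, by \eqref{clock}, \eqref{sizes} and $S_{\tau_i}\le(1+C)s_i$,
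\[
\sum_{n\ge\tau_i}v_n\ge\sum_{n\ge\tau_i}\frac{u_n}{K_n}\gtrsim S_{\tau_i}^{-\rho}\gtrsim r_i^2 .
\]
Lemma \ref{l-local}(c) now yields $r_iP(\sigma=\infty)\lesssim E[|x_\sigma|;F]+w^{3/2}$. Furthermore, by \eqref{incl}, \eqref{GG} and Lemma \ref{l-local}(b),
\[
E[|x_\sigma|;F]\le\phi+2\Lambda wP(G\cup G')+E\Big[\sup_{n\ge\tau_i}|\Delta_n|;F\Big]\lesssim\phi+w^{3/2}.
\]
Since $r_i\le w$, the claim follows from \eqref{GG} and the first inclusion in \eqref{incl}.
\end{proof}

\begin{lemma}\label{l-steer}
Fix $M$. There are $\delta\in(0,1/4]$ and $\kappa$, depending only on $M,C,\rho,d$, such that the following holds whenever $V(1)<\infty$ and $|\ell|\le M$.
\begin{itemize}
\item[(a)] Suppose that at time $n$, with the scales \eqref{scales} built from $s_0=S_n$,
\begin{equation}\label{start}
w_0\le\delta,\qquad|L_n-\ell|\le\delta w_0,\qquad\sup_ip_i\le\delta .
\end{equation}
If \eqref{twospeed} is followed from then on, then for every $j$
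\[
P_n\big(|L_{\tau_i}-\ell|\le w_i\text{ for all }i\le j\big)\ge\frac12\exp\Big(-\kappa\sum_{i<j}p_i\Big).
\]
\item[(b)] If $s^\rho W(s)\to\infty$, there is $n\ge1$ such that, with single draws, \eqref{start} holds at time $n$ with positive probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Our assumptions are preserved by a shift of time, so we take the starting time to be $0$. Write $x_n=L_n-\ell$. We use Lemma \ref{l-local} at level $M+1$, and we take $\delta$ as small as needed. Let $\sigma_i$ be the first $n\ge\tau_i$ with $|x_n|\le2h(S_n)$, and set $e_i=p_i+w_i^{1/3}$.

\emph{Step 1: large samples use up the available variance.} By \eqref{clock},
\begin{equation}\label{dW}
W(S_n)-W(S_{n+1})\lesssim u_n\Big(\frac{c(S_{n+1})}{S_{n+1}}+S_n^{-\rho}\Big)\le W(S_n)^2 .
\end{equation}
Also $W(S_n)\le(1+C)W(S_{n+1})$, because $sW(s)$ is nondecreasing. Hence
\[
W(S_{\tau_i})=w_i^2+O(w_i^4),\qquad W(S_{\tau_{i+1}-1})=w_i^2/4+O(w_i^4).
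\]
Suppose that $\sigma_i\ge\tau_{i+1}$ and that $|x_n|\le1$ for $\tau_i\le n<\tau_{i+1}$. For all these $n$ we have $u_n\ge c(S_n)/(2S_n)$. By \eqref{sizes}, the middle term of \eqref{dW} is then $O(v_n+v_{n+1})$ for $\tau_i\le n\le\tau_{i+1}-2$. Summing, we get
\begin{equation}\label{spent}
\sum_{\tau_i\le n<\tau_{i+1}}v_n\gtrsim w_i^2 .
\end{equation}

\emph{Step 2: returning to the target.} We claim that
\begin{equation}\label{return}
P_{\tau_i}(\sigma_i\ge\tau_{i+1})\lesssim|x_{\tau_i}|/w_i+w_i^{1/2}\qquad\text{on }\{|x_{\tau_i}|\le w_i\}.
\end{equation}
Suppose $x_{\tau_i}\ge0$; the other case is symmetric. Let $\sigma=\tau_{i+1}\wedge\inf\{n\ge\tau_i:x_n\le0\}$. By Lemma \ref{l-local}(b),
\[
E_{\tau_i}|x_\sigma|=E_{\tau_i}x_\sigma+2E_{\tau_i}x_\sigma^-\le x_{\tau_i}+O(w_i^{3/2}).
\]
By Lemma \ref{l-local}(a) and the fourth moment bound in (b), outside an event of conditional probability $O(w_i^{2/3})$ we have $|x_n|\le1$ and $|\Delta_n|\le w_{i+1}^{4/3}$ for all $n\ge\tau_i$. Before $\tau_{i+1}$ we have $h(S_n)\ge w_{i+1}^{4/3}$, so such steps cannot change the sign of $x_n$ while $|x_n|>2h(S_n)$. Outside the exceptional event, $\sigma_i\ge\tau_{i+1}$ therefore implies both $\sigma=\tau_{i+1}$ and \eqref{spent}. Lemma \ref{l-local}(c), with $\lambda\asymp w_i$, gives \eqref{return}.

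\emph{Step 3: staying near the target.} We claim that
\begin{equation}\label{stay}
E_{\sigma_i}\big[|x_{\tau_{i+1}}|\wedge1\big]\lesssim r_i+w_i^{4/3}=w_ie_i\qquad\text{on }\{\sigma_i<\tau_{i+1}\}.
\end{equation}
For $h>0$, let $\psi_h(x)=(x^2+h^2)/(2h)$ if $|x|\le h$, and $\psi_h(x)=|x|$ otherwise. This function is nondecreasing in $h$, it dominates $|x|$, and $|\psi_h'|\le1$. The remainder
\[
\psi_h(x+y)-\psi_h(x)-\psi_h'(x)y
\]
is at most $y^2/(2h)$. If $|x|>2h$, it vanishes for $|y|\le h$, and so it is at most $y^4/(2h^3)$.

Let $\sigma'=\tau_{i+1}\wedge\inf\{n\ge\sigma_i:|x_n|>1\}$. We follow $\psi_{h(S_n)}(x_n)$ from $\sigma_i$ to $\sigma'$. Its initial value is at most $2h(s_i)=2w_ie_i\le1$, and the decrease of $h(S_n)$ can only lower it. In conditional mean, its increments are bounded as follows.
\begin{itemize}
\item The linear terms contribute $O(w_i^2)$, by Lemma \ref{l-local}(b).
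\item At a step with $|x_n|\le2h(S_n)$, a single ball is drawn and $E_n\Delta_n^2\lesssim S_n^{-1-\rho}$. Since $h(S_n)\ge S_n^{-\rho/2}$, these remainders contribute $O(\sum_{s\ge s_i}s^{-1-\rho/2})=O(r_i)$.
\item At the other steps we use $h(S_n)^3\ge w_{i+1}^4$. By Lemma \ref{l-local}(b), these remainders contribute $O(w_i^6/w_i^4)=O(w_i^2)$.
\end{itemize}
So $E_{\sigma_i}|x_{\sigma'}|\lesssim w_ie_i$. Since $|x_{\tau_{i+1}}|\wedge1\le|x_{\sigma'}|$, this proves \eqref{stay}.

\emph{Step 4: iteration.} Let $F_0$ be the sure event, and set
\[
F_{i+1}=F_i\cap\{\sigma_i<\tau_{i+1},\ |x_{\tau_{i+1}}|\le w_{i+1}\},\qquad f_i=P(F_i).
\]
Put $f_{-1}=1$ and $e_{-1}=\delta$. We have $E[|x_{\tau_i}|;F_i]\lesssim w_ie_{i-1}f_{i-1}$, by \eqref{start} for $i=0$ and by \eqref{stay} for $i\ge1$. Then \eqref{return}, \eqref{stay} and Markov's inequality give
\[
f_{i+1}\ge f_i-\kappa_1(e_{i-1}+e_i)f_{i-1}
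\]
for a constant $\kappa_1$ independent of $\delta$. For small $\delta$ we have $\kappa_1(e_{i-1}+e_i)\le1/4$ for all $i$. By induction,
\[
f_{i+1}\ge\big(1-2\kappa_1(e_{i-1}+e_i)\big)f_i\ge f_i/2 .
\]
Hence $f_j\ge\exp(-8\kappa_1\sum_{-1\le i<j}e_i)$. Since $\sum_{i\ge0}w_i^{1/3}\le5\delta^{1/3}$, this proves (a) for small $\delta$.

(b) A long enough run of draws of color $A$ makes $L_n$ smaller than $\ell$, and a long enough run of color $B$ makes it larger. So there are arbitrarily large $n$ for which $L_{n-1}\le\ell<L_n$ has positive probability. On this event, \eqref{sizes} at level $M+D$ gives $|L_n-\ell|\le C/K_{n-1}\lesssim S_n^{-\rho}\le W(S_n)$. This implies \eqref{start} when $n$ is large.
\end{proof}

\begin{lemma}\label{l-caps}
Let $V(1)=\infty$.
\begin{itemize}
\item[(a)] For all $s_0\ge1$ and $0<\chi\le1/2$, there is a cap $\tilde c\le c$ whose function $\tilde V$, defined as in \eqref{defJ}, satisfies
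\[
\chi\le\tilde V(s_0)\le3\chi+1/s_0,\qquad\tilde V(s)\ge\chi(2+\ln s)^{-3}\quad\text{for }s\ge s_0.
\]
\item[(b)] There is a cap $\hat c\le c$ such that, from any initial composition, the rule $N_{n+1}=\lfloor\hat c(S_n)\rfloor$ gives $\sum_nu_n^2=\infty$ and $\sum_nu_n^3\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s\ge s_0$ let $U(s)=\int_{s_0}^sc(t)t^{-2}dt\le\ln s$. For $k\ge1$ define $t_k$ by $U(t_k)=k$, and let $c_k(s)=c(s\wedge t_k)$. Then
\[
k\le\int_{s_0}^\infty c_k(s)s^{-2}ds\le k+1 .
\]

(a) Take $\tilde c=\max\{1,\chi\sum_kk^{-3}c_k\}$. The bounds on $\tilde V(s_0)$ follow from the last display. For the remaining bound, keep only the term $k=\lceil U(s)\rceil+1\le2+\ln s$, and note that $\int_s^{t_k}c_k(t)t^{-2}dt\ge1$.

(b) Take $s_0=1$ and $\hat c=\sum_kc_k/(k(k+1))$. Then $\int_1^\infty\hat c(s)s^{-2}ds=\infty$. Since $c_k(s)\le s$, Minkowski's inequality gives
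\[
\Big(\int_1^\infty\frac{\hat c(s)^2}{s^3}\,ds\Big)^{1/2}\le\sum_k\frac{\sqrt{k+1}}{k(k+1)}<\infty .
\]
By \eqref{clock}, $\sum_nu_n^3\lesssim1$ and $\sum_nu_nu_{n+1}=\infty$. The latter implies $\sum_nu_n^2=\infty$.
\end{proof}

\begin{lemma}\label{l-char}
Consider the rule in the proof of Theorem \ref{th-sing}. Fix $M$ and let $\Gamma_k=\Gamma(L_{\nu_k},\pi_k)$. For large $k$ and $1\le t\le2\lambda_{k+1}$, on $\{|L_{\nu_k}|\le M\}$,
\[
E\big[e^{\mathrm itL_{\nu_{k+1}}}\mid\F_{\nu_k}\big]=\exp\Big(\mathrm itL_{\nu_k}-\frac{t^2\Gamma_k}2\big(\lambda_k^{-2}-\lambda_{k+1}^{-2}\big)\Big)+O(k^3/\lambda_k).
\]
\end{lemma}

\begin{proof}
Let $\Theta=\sup_{n\ge\nu_k}|L_n-L_{\nu_k}|$. By Lemma \ref{l-local}(a), $E[\Theta\mid\F_{\nu_k}]\lesssim1/\lambda_k$. So the time $\sigma=\nu_{k+1}\wedge\inf\{n\ge\nu_k:|L_n|>M+1\}$ differs from $\nu_{k+1}$ with conditional probability $O(1/\lambda_k)$.

Set $\zeta_n=1/S_n-1/S_{n+1}$. For $\nu_k\le n<\sigma$ we have $\Delta_n=O(S_n^{-1})$, $\zeta_n=O(S_n^{-2})$ and, by Lemma \ref{l-step}(ii) and (iii),
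\[
\begin{gathered}
E[\Delta_n\mid\F_n]=O(S_n^{-2}),\qquad E[\zeta_n\mid\F_n]=m(1+\pi_k)S_n^{-2}+O(S_n^{-3}),\\
E[\Delta_n^2\mid\F_n]=m(1+\pi_k)\,\Gamma(L_n,\pi_k)\,S_n^{-2}+O(S_n^{-3}).
\end{gathered}
\]
The process
\[
\Phi_n=\exp\Big(\mathrm itL_n-\frac{t^2\Gamma_k}2\big(S_n^{-1}-\lambda_{k+1}^{-2}\big)\Big),\qquad\nu_k\le n\le\nu_{k+1},
\]
is bounded, and $\Phi_{n+1}/\Phi_n=\exp(\mathrm it\Delta_n+t^2\Gamma_k\zeta_n/2)$. Since $t\le S_n$ and $\Gamma$ is locally Lipschitz in its first argument, Taylor's formula gives, for $\nu_k\le n<\sigma$,
\[
\big|E[\Phi_{n+1}-\Phi_n\mid\F_n]\big|\lesssim(t+t^2\Theta)S_n^{-2}+t^3S_n^{-3}.
\]
The $S_n$ are distinct integers, none smaller than $\lambda_k^2$. Summing, we get
\[
\big|E[\Phi_\sigma\mid\F_{\nu_k}]-\Phi_{\nu_k}\big|\lesssim t\lambda_k^{-2}+t^2\lambda_k^{-3}+t^3\lambda_k^{-4}\lesssim k^3/\lambda_k .
\]
It remains to replace $\sigma$ by $\nu_{k+1}$, and to use $S_{\nu_j}=\lambda_j^2+O(1)$ for $j=k,k+1$.
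\end{proof}

\section{Some auxiliary results}\label{aux}

\begin{lemma}\label{l-burk} (Theorem 3.1 in \cite{bur})\\
Let $(\xi_n)$ be a martingale difference sequence. For every $\lambda>0$,
\[
\lambda\,P\Big(\sum_n\xi_n^2>\lambda^2\Big)\le3\sup_nE\Big|\sum_{j\le n}\xi_j\Big| .
\]
\end{lemma}

The conditional version used above follows by multiplying the differences by the indicator of an event in the initial $\sigma$-field.

\begin{lemma}\label{l-bounded} (See Chapter VII of \cite{nev})\\
Let $(Y_n)$ be a martingale with uniformly bounded increments. Then $Y_n=o(n^{2/3})$ almost surely. On the event that the conditional variances of the increments have infinite sum, $\limsup_nY_n=+\infty$ and $\liminf_nY_n=-\infty$ almost surely.
\end{lemma}

\end{document}
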